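\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{assmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmrk}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\barV}{\overline{\mathcal{V}}}
\newcommand{\Restart}{\textnormal{\textsc{Restart}}}
\newenvironment{prf}{\par\medskip\noindent\textbf{Proof.} }{\hspace*{\fill}$\Box$\par\medskip}

\title{\LARGE\bf A short proof of eventual correctness for MAX-consensus\\ in open multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computation of a maximum by pairwise gossip among agents who may join and leave. Abdelrahim, Hendrickx and Heemels proved that, on a complete graph and with announced departures, their counter algorithm almost surely settles on the correct maximum once arrivals and departures stop. We prove this in a few lines, without case analysis or external results, by observing that an agent who reaches the largest counter of the entire execution can never leave. The proof only requires that the pairs who meet infinitely often form a connected graph on the remaining agents. For uniform gossip on the complete graph, we also recover their bounds on the convergence time. In the same setting, we give a short proof that their timeout algorithm for unannounced departures is correct with high probability at each sufficiently late time, if its threshold is large enough for the final number of agents.
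\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-agent system, a quantity that depends on all the agents often has to be computed through local exchanges alone. Gossip algorithms do so by letting two agents communicate at a time \cite{Boyd}. The maximum of the agents' values is one of the easiest such quantities: when the set of agents is fixed, it is enough for any two agents who meet to keep the larger of their estimates \cite{Iutzeler}.

This rule fails in an \emph{open} system \cite{HendrickxMartin}, whose members come and go, because a large value survives the departure of its owner. Abdelrahim, Hendrickx and Heemels \cite{AHH} proposed two remedies. The first uses counters and requires each leaving agent to send a last message. Their main result, \cite[Theorem~1]{AHH}, is that on a complete graph this algorithm almost surely finds the correct maximum once the membership stops changing. The second remedy uses timeouts, needs no last message, and comes with a weaker guarantee \cite[Theorem~2]{AHH}.

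In this paper, we give a simpler proof of the main result. The difficulty is to show that the value of a departed agent cannot prevail. In \cite{AHH}, this is done through an invariant on the agents whose counter is \emph{currently} the largest, which is checked in six cases. We look instead at one fixed number, the largest counter that is \emph{ever} reached. An agent holding this counter cannot leave, as its departure would create a larger one. Such agents therefore run the ordinary gossip rule on the values of agents who stay, and the theorem follows at once. The same argument works whenever the pairs who meet infinitely often form a connected graph on the remaining agents.

To cover the other guarantees of \cite{AHH}, we add two short computations for uniform gossip on the complete graph. The first gives the same bound on the expected convergence time as \cite{AHH}, and a high-probability bound that is smaller by a logarithmic factor. The second leads to a complete proof of the result on timeouts, which is sketched in \cite{AHH}.

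The closest earlier work is \cite{AHH}, whose proof is the only one of this theorem that we know. We keep its last step, in which the counter spreads first and the estimate second. Different algorithms for tracking a changing maximum are analyzed in \cite{HOT,Deplano}. Restarting a static protocol after each change in the network, so that the last restart runs undisturbed, is a classical idea in distributed computing \cite{Finn,AAG}, and our proof consists in reading the counter algorithm in this way. The rumor spreading time used in our bounds is well understood, see, e.g., \cite{Iutzeler,Mocquard}. For timeouts, we combine a potential function of Alistarh et al.\ \cite[Lemma~1]{Alistarh} with the time window argument of \cite{AHH}. Everything that we use from these works is proved below.

Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the model. Section \ref{sec:counters} deals with announced departures, and the whole proof of the main theorem is in Section \ref{sec:main}. Section \ref{sec:timeout} deals with unannounced departures, and Section \ref{sec:conclusion} concludes.

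\section{Notation}\label{sec:notation}

We write $\N=\{0,1,2,\ldots\}$ and $h_n=\sum_{k=1}^n 1/k$. Logarithms are natural, and $\Prob$ and $\E$ stand for probability and expectation. The arrow $\gets$ denotes an assignment. Variables that are not assigned keep their values.

\section{Problem statement}\label{sec:problem}

We use the model of \cite{AHH}. Let $\mathcal{V}(t)$ be the finite nonempty set of agents present at time $t\in\N$. Agent $i$ has a constant intrinsic value $x_i\in\mathbb{R}$ and an estimate $y_i(t)$ of the maximum. One event takes place between times $t$ and $t+1$: an agent arrives, an agent leaves, or two distinct agents meet and exchange their states. An agent who returns is counted as a new agent.

Throughout the paper, we consider executions in which \emph{no agent arrives or leaves from some time $T$ on}. The events before $T$ are arbitrary, and the agents do not know $T$. We set
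\[
\barV=\mathcal{V}(T),\qquad n=|\barV|,\qquad M=\max_{i\in\barV}x_i,
\]
and we fix an agent $m\in\barV$ with $x_m=M$. Since all events from time $T$ on are meetings, $n\geqslant 2$.

\begin{defn}\label{def:correct}
An algorithm is \emph{eventually correct} if, whatever $T$ and the events before $T$, there is almost surely a time $T^*\geqslant T$ such that $y_i(t)=M$ for all $i\in\barV$ and all $t\geqslant T^*$.
\end{defn}

The setting of \cite{AHH} is random gossip on the complete graph, which we state as follows.

\begin{assmp}\label{ass:complete}
At each time $t\geqslant T$, the pair that meets is uniformly distributed over all pairs of distinct agents of $\barV$, independently of the past.
\end{assmp}

\section{Departures are announced}\label{sec:counters}

\subsection{Algorithm description}

Each agent $i$ keeps a counter $\kappa_i\in\N$, which we call its \emph{level}. A leaving agent sends its level to one remaining agent, whose choice plays no role below. The rules are conveniently written with the operation
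\[
\Restart(i,k):\quad\text{if }\kappa_i<k,\text{ then }(\kappa_i,y_i)\gets(k,x_i).
\]

\begin{algorithm}[h]
\caption{Counter algorithm of \cite{AHH}}\label{alg:counter}
\begin{algorithmic}[1]
\Statex \emph{When $i$ is present at time $0$, or arrives:}
\State $(\kappa_i,y_i)\gets(0,x_i)$
\Statex \emph{When $\ell$ leaves and informs $r$:}
\State $\Restart(r,\kappa_\ell+1)$
\Statex \emph{When $i$ and $j$ meet:}
\State $\Restart(i,\kappa_j)$; $\Restart(j,\kappa_i)$
\State $y_i,y_j\gets\max(y_i,y_j)$
\end{algorithmic}
\end{algorithm}

These are exactly the updates of \cite[Algorithms 1--4]{AHH}. Indeed, line 2 acts if and only if $\kappa_\ell\geqslant\kappa_r$. A meeting with $\kappa_i=\kappa_j$ gives both agents the estimate $\max(y_i,y_j)$, and a meeting with $\kappa_i>\kappa_j$ gives both the level $\kappa_i$ and the estimate $\max(y_i,x_j)$.

This form displays the three facts that we need: levels never decrease, an agent enters a level with its own value as estimate, and line 4 only involves two agents of the same level.

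\subsection{Eventual Correctness}\label{sec:main}

Let $K$ be the highest level reached during the entire execution, by any agent, departed or not. Meetings create no new level, so $K$ exists and is reached by time $T$.

\begin{lma}\label{lma:top}
An agent that reaches level $K$ never leaves. From the moment it reaches this level, its estimate is nondecreasing and at most $M$.
\end{lma}

\begin{prf}
A departure from level $K$ would put the informed agent at level $K+1$, which is impossible. Every agent $i$ that enters level $K$ thus belongs to $\barV$, and enters with the estimate $x_i\leqslant M$. It is never restarted again, so its estimate can only be replaced, in line 4, by the maximum of itself and another estimate held at level $K$. This neither decreases an estimate nor creates a first estimate above $M$ at level $K$.
\end{prf}

\begin{thm}\label{thm:main}
Consider an execution of Algorithm \ref{alg:counter} with no arrival or departure from time $T$ on, in which the pairs that meet infinitely often form a connected graph on $\barV$. Then all estimates equal $M$ from some time on. In particular, Algorithm \ref{alg:counter} is eventually correct under Assumption \ref{ass:complete}.
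\end{thm}

\begin{prf}
By Lemma \ref{lma:top}, some agent $a\in\barV$ is at level $K$ at time $T$. This level is passed on at every meeting of one of its holders, so it travels along a path of the connected graph from $a$ to $m$. Agent $m$ enters level $K$, before or after $T$, in the state $(K,x_m)=(K,M)$. By Lemma \ref{lma:top}, an agent in state $(K,M)$ keeps this state forever and gives it to every agent that it meets. The state $(K,M)$ therefore travels from $m$ to all agents. Finally, under Assumption \ref{ass:complete}, every pair almost surely meets infinitely often.
\end{prf}

\begin{rmrk}
The last sentence of Theorem \ref{thm:main} is \cite[Theorem~1]{AHH}. The extension to other graphs is anticipated in \cite[Section III]{AHH}, without proof.
\end{rmrk}

\subsection{Convergence time}

The proof in \cite{AHH} also provides time bounds, imported from \cite{Iutzeler}, which we now derive directly. A \emph{rumor} is initially known to one agent, and is learned by anyone who meets an agent that knows it.

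\begin{lma}\label{lma:rumor}
Under Assumption \ref{ass:complete}, the number $B$ of steps that a rumor started at or after time $T$ needs to reach all agents satisfies $\E B=(n-1)h_{n-1}$ and
\[
\Prob(B>u)\leqslant n^2e^{-u/(n-1)}\quad\text{for all real }u\geqslant0.
\]
\end{lma}

\begin{prf}
When $k$ agents know the rumor, the next step adds one more with probability $p_k=\frac{2k(n-k)}{n(n-1)}$. Hence
\[
\E B=\sum_{k=1}^{n-1}\frac1{p_k}
=\frac{n-1}{2}\sum_{k=1}^{n-1}\Big(\frac1k+\frac1{n-k}\Big),
\]
which equals $(n-1)h_{n-1}$. Next, the quantity $\phi=n/k-1$ decreases in one step, on average, by
\[
p_k\,\frac{n}{k(k+1)}=\frac{2k}{k+1}\cdot\frac{\phi}{n-1}\geqslant\frac{\phi}{n-1}.
\]
It starts at $n-1$, and is at least $1/(n-1)$ as long as $k<n$. Markov's inequality gives $\Prob(B>u)\leqslant(n-1)^2e^{-\lfloor u\rfloor/(n-1)}$. The claim follows because $e^{1/(n-1)}\leqslant 1+\frac{2}{n-1}\leqslant\frac{n^2}{(n-1)^2}$.
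\end{prf}

\begin{cor}\label{cor:time}
Under Assumption \ref{ass:complete}, the smallest time $T^*$ in Definition \ref{def:correct} for Algorithm \ref{alg:counter} satisfies
\begin{equation}\label{eq:mean}
\E(T^*-T)\leqslant 2(n-1)h_{n-1}.
\end{equation}
For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:tail}
T^*-T\leqslant 2(n-1)\log(2n^2/\epsilon).
\end{equation}
\end{cor}

\begin{prf}
Start a rumor from $a$ at time $T$ and, once it has reached everyone, a second one from $m$. Their durations $B_1$ and $B_2$ are both distributed as $B$, and the proof of Theorem \ref{thm:main} shows that $T^*-T\leqslant B_1+B_2$. Apply Lemma \ref{lma:rumor} to each of them, with $u=(n-1)\log(2n^2/\epsilon)$.
\end{prf}

\begin{rmrk}
The bound \eqref{eq:mean} is that of \cite{AHH}. With $L=\log(n/\epsilon)$, the high-probability bound given there is
\[
2(n-1)h_{n-1}\Big(1+L\big(1+\sqrt{1+1/L}\,\big)\Big).
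\]
Since $\log(2n^2/\epsilon)\leqslant1+2L$, the bound \eqref{eq:tail} is smaller by a factor of at least $h_{n-1}$.
\end{rmrk}

\section{Departures are not announced}\label{sec:timeout}

\subsection{Algorithm description}

Agents now leave silently. They share a threshold $\theta\in\N$, and each attaches an age $\tau_i\in\{0,\ldots,\theta\}$ to its estimate. Of two states $(y,\tau)$, the \emph{better} one is that with the larger estimate or, if the estimates are equal, that with the smaller age.

\begin{algorithm}[h]
\caption{Timeout algorithm of \cite{AHH}}\label{alg:timeout}
\begin{algorithmic}[1]
\Statex \emph{When $i$ is present at time $0$, or arrives:}
\State $(y_i,\tau_i)\gets(x_i,0)$
\Statex \emph{When $i$ and $j$ meet, first for each $k\in\{i,j\}$:}
\State \textbf{if} $y_k=x_k$ or $\tau_k=\theta$ \textbf{then} $(y_k,\tau_k)\gets(x_k,0)$
\State \textbf{else} $\tau_k\gets\tau_k+1$
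\Statex \emph{and then:}
\State both agents adopt the better of their two states
\end{algorithmic}
\end{algorithm}

These are the updates of \cite[Algorithms 5--7]{AHH}, where $\tau_i$ and $\theta$ are written $\mathcal{T}_i$ and $\mathcal{T}^*$. (Line 5 of Algorithm 7 there repeats the test of its line 2. We read it as the intended symmetric test.) Every line preserves the following property:
\begin{equation}\label{eq:own}
y_i>x_i\quad\text{or}\quad(y_i,\tau_i)=(x_i,0).
\end{equation}

\subsection{Eventual Correctness}

Call an estimate \emph{outdated} if it is not the intrinsic value of an agent of $\barV$. We first show that such estimates die out, by adapting the potential of \cite[Lemma~1]{Alistarh}.

\begin{lma}\label{lma:outdated}
Under Assumption \ref{ass:complete}, for every $s\geqslant T$, the probability that Algorithm \ref{alg:timeout} has an outdated estimate at some time $t\geqslant s$ is at most $n4^\theta e^{-(s-T)/n}$.
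\end{lma}

\begin{prf}
Give a state $(y,\tau)$ the weight $4^{\theta-\tau}\geqslant1$ if $y$ is outdated, and $0$ otherwise. Let $W(t)$ be the total weight of the agents at time $t\geqslant T$. In a meeting, lines 2--3 multiply each of the two weights by at most $1/4$, and line 4 at most doubles their sum. The pair thus loses at least half of its weight. As each agent takes part with probability $2/n$, we get $\E W(t+1)\leqslant(1-1/n)\,\E W(t)$. Since $W(T)\leqslant n4^\theta$,
\[
\Prob(W(s)>0)\leqslant\E W(s)\leqslant n4^\theta e^{-(s-T)/n}.
\]
If $W(s)=0$, then $W$ remains zero, as it never increases.
\end{prf}

\begin{thm}\label{thm:timeout}
Suppose that no agent arrives or leaves from time $T$ on and that Assumption \ref{ass:complete} holds. Let $\epsilon\in(0,1)$, and run Algorithm \ref{alg:timeout} with a threshold $\theta\geqslant(n-1)\log(2n^2/\epsilon)$. Then, for each time
\[
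t\geqslant T+\theta+n\log(2n4^\theta/\epsilon),
\]
the probability that $y_i(t)=M$ for all $i\in\barV$ is at least $1-\epsilon$.
\end{thm}

\begin{prf}
Start a rumor from $m$ at time $s=t-\theta$. By Lemmas \ref{lma:rumor} and \ref{lma:outdated}, except with probability at most $\epsilon/2+\epsilon/2$, it reaches everyone by time $t$ and no estimate exceeds $M$ from time $s$ on. Assume that both events occur.

We claim that, for $u=0,\ldots,\theta$, every agent that knows the rumor at time $s+u$ has estimate $M$ and age at most $u$. For $u=0$, this is \eqref{eq:own} applied to $m$. Suppose that it holds for some $u<\theta$, and that such an agent takes part in the next meeting. Its age is below $\theta$, so after lines 2--3 it still has estimate $M$, with age at most $u+1$. No estimate exceeds $M$, so after line 4 the same is true of both participants. This proves the claim, and the case $u=\theta$ is the theorem.
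\end{prf}

\begin{rmrk}
Theorem \ref{thm:timeout} is \cite[Theorem~2]{AHH} with an explicit threshold and waiting time. As in the proof sketched there, the probability refers to each time $t$ separately. It cannot in general refer to all late times at once. Indeed, suppose that two agents of $\barV$ have intrinsic values below $M$. After they meet $r$ times in a row, any estimate at least $M$ that they hold has age at least $r$. After $\theta+1$ such meetings, both their estimates are therefore below $M$, and these runs almost surely occur infinitely often.
\end{rmrk}

\section{Discussion and Conclusion}\label{sec:conclusion}

We have reproved the correctness results of \cite{AHH} for systems whose membership eventually stops changing. For the counter algorithm, each level is a separate run of the ordinary gossip rule, which agents enter with their own values. Lower levels may contain outdated values, but they never have to be examined: nobody leaves from the highest level, and every remaining agent ends up there.

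Two limitations remain. Our time bounds and our analysis of timeouts concern uniform gossip on the complete graph only. Moreover, if departures never stop, there need not be a highest level, and the question raised in \cite{AHH} of how closely the estimates then follow the current maximum is not addressed here.

\begin{thebibliography}{10}

\bibitem{Boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Information Theory}, vol.~52, pp.~2508--2530, 2006.

\bibitem{Iutzeler}
F.~Iutzeler, P.~Ciblat, and J.~Jakubowicz, ``Analysis of max-consensus algorithms in wireless channels,'' \emph{IEEE Trans. Signal Processing}, vol.~60, no.~11, pp.~6103--6107, 2012.

\bibitem{HendrickxMartin}
J.~M. Hendrickx and S.~Martin, ``Open multi-agent systems: Gossiping with random arrivals and departures,'' arXiv:1709.05142, 2017.

\bibitem{AHH}
M.~Abdelrahim, J.~M. Hendrickx, and W.~P.~M.~H. Heemels, ``MAX-consensus in open multi-agent systems with gossip interactions,'' in \emph{Proc. 56th IEEE Conf. on Decision and Control}, 2017, pp.~4753--4758. arXiv:1709.05793.

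\bibitem{HOT}
J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Automatic Control}, vol.~56, no.~10, 2011. arXiv:1004.2102.

\bibitem{Deplano}
D.~Deplano, M.~Franceschelli, and A.~Giua, ``Dynamic max-consensus and size estimation of anonymous multi-agent networks,'' arXiv:2009.03858, 2020.

\bibitem{Finn}
S.~G. Finn, ``Resynch procedures and a fail-safe network protocol,'' \emph{IEEE Trans. Communications}, vol.~27, no.~6, 1979.

\bibitem{AAG}
Y.~Afek, B.~Awerbuch, and E.~Gafni, ``Applying static network protocols to dynamic networks,'' in \emph{Proc. 28th IEEE Symp. on Foundations of Computer Science}, 1987.

\bibitem{Mocquard}
Y.~Mocquard, B.~Sericola, and E.~Anceaume, ``Probabilistic analysis of rumor-spreading time,'' \emph{INFORMS Journal on Computing}, doi:10.1287/ijoc.2018.0845.

\bibitem{Alistarh}
D.~Alistarh, B.~Dudek, A.~Kosowski, D.~Soloveichik, and P.~Uzna\'nski, ``Robust detection in leak-prone population protocols,'' arXiv:1706.09937, 2017.

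\end{thebibliography}

\end{document}
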